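# MATCHING THE BEST LOCAL DENSITY ESTIMATOR IN $L_p$ RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a density estimator *local* if its value at $x$ is a fixed, possibly nonlinear, function of the observations in a window centered at $x$. We ask whether one estimator can match, at every density of a Hölder ball, the local estimator that is best for that density. The loss is the $L_p$ norm on a cube of $\mathbb R^d$, $1\le p<\infty$. We require leading constant one and a remainder that is negligible against the minimax rate. This is shown to be possible when the smoothness is below $2-1/d$ and the window has $o(\log n)$ times the volume of a rate optimal kernel window. For such windows it is also possible at any smoothness up to a prescribed bound, provided the competitor must withstand a vanishing polynomial contamination. The bound on the window and, without contamination, the exponent $2-1/d$ are sharp: beyond them no finite leading constant is possible.

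## 1. Introduction

Our point of departure is a result of Mason (2009). Let $f_n$ be a kernel estimator of a density $f$ on $\mathbb R$, with kernel $K$ and bandwidth $b_n$, where $b_n\to0$ and $nb_n\to\infty$. Under mild conditions on $f$ and $K$, for $1\le p<\infty$ and $Z$ standard normal,
$$
(nb_n)^{p/2}E\int|f_n-Ef_n|^p\ \to\ \Big(\int K^2\Big)^{p/2}E|Z|^p\int f^{p/2}. \tag{1}
$$
His motivation was the problem of finding minimax $L_p$ risks up to the exact constant, a problem for which kernel estimators in general supply only the right rate.

Formula (1) treats each density separately. Its proof, by Poissonization, exploits the fact that $f_n(x)$ essentially depends only on the observations near $x$. This suggests an individual version of the exact constant problem. Keep locality, give up linearity, and let an oracle who knows $f$ choose the best estimator of this kind. Can a statistician who does not know $f$ do as well?

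We first introduce some notation. Fix integers $d,k\ge1$ and $1\le p<\infty$. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Put $I=[0,1]^d$ and $I^+=[-1,2]^d$. We write $|x|$ for the maximum norm of a vector, $|\alpha|$ for the total degree of a multi-index and $\|\cdot\|_p$ for the norm of $L_p(I)$. The risk of an estimator $\widetilde f_n$, which need not be a density, is
$$
R_n(\widetilde f_n,f)=\big(E_f\|\widetilde f_n-f\|_p^p\big)^{1/p}.
$$

For $0<\beta\le k+1$ let $j_\beta$ be the largest integer less than $\beta$. The Hölder ball $\mathcal F(\beta,L)$ consists of the densities whose derivatives of order $0,\dots,j_\beta$ are bounded by $L$, those of order $j_\beta$ being Hölder continuous with exponent $\beta-j_\beta$ and constant $L$. Its rate optimal bandwidth and its minimax rate are
$$
h_n=n^{-1/(2\beta+d)},\qquad r_n=h_n^\beta,\qquad\text{so that}\quad nr_n^2h_n^d=1 .
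$$

A *local estimator of range* $\ell\le1$ has the form
$$
f_T(x)=T\big(\{X_i-x:\ |X_i-x|\le\ell\}\big),
$$
where the *rule* $T$ is any measurable real function of a finite configuration in $W=[-\ell,\ell]^d$. Examples are kernel estimators, kernel estimators with a locally selected bandwidth, local likelihood estimators and translation invariant thresholding estimators, whenever they use only the data in the window. The oracle risk is
$$
\rho_n(f,\ell)=\inf_T R_n(f_T,f). \tag{2}
$$

We also consider an oracle whose rule has to work on a small finite dimensional family near $f$. With $\delta=\delta_n=(\log n)^{-3/4}$, put
$$
\rho_n^*(f,\ell)=\inf_T\sup_q R_n\big(f_T,(1-\delta)f+\delta q\big), \tag{3}
$$
where $q$ runs over the densities that agree on $I^+$ with a polynomial of degree at most $k$. The size of a window is measured by
$$
A_n=(\ell_n/h_n)^d,\qquad\text{where always } h_n\le\ell_n\le1 .
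$$

Our first goal is to construct one estimator $\widehat f_n$ such that, whenever $A_n=o(\log n)$,
$$
R_n(\widehat f_n,f)\le\rho_n^*(f,\ell_n)+o(r_n)\quad\text{uniformly in } f\in\mathcal F(\beta,L), \tag{4}
$$
and such that $\rho_n^*$ can be replaced by $\rho_n$ when $\beta<2-1/d$. The estimator does not use $\beta$, $L$ or $\ell_n$. Our second goal is to show that the conditions on $A_n$ and $\beta$ are sharp, even if a large constant is allowed in front of the oracle risk.

These results are asymptotic, and we make no claim that the estimator is practical. They are stated and proved in Section 2. In Section 3 we apply them to kernel estimators and compare them with earlier oracle inequalities and with compound decision theory.

## 2. Main results and proofs

**Theorem 1.** *There is a sequence of estimators $\widehat f_n$, depending only on $d$, $p$ and $k$, with the following property. Let $0<\beta\le k+1$, $L>0$, $h_n\le\ell_n\le1$ and $A_n=o(\log n)$. Then*

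(a) $\displaystyle\limsup_{n\to\infty}\ r_n^{-1}\sup_{f\in\mathcal F(\beta,L)}\big\{R_n(\widehat f_n,f)-\rho_n^*(f,\ell_n)\big\}\le0$;

(b) *if $\beta<2-1/d$, the same is true with $\rho_n$ in place of $\rho_n^*$.*

**Theorem 2.** *Let $0<\beta\le k+1$, $L>0$ and $h_n\le\ell_n\le1$. Assume one of the following:*

(i) $\limsup A_n/\log n>0$;

(ii) $\beta>2-1/d$, *or* $d=\beta=1$;

(iii) $\beta=2-1/d$ *and* $\limsup A_n/\log\log n>0$.

*Then for every $1\le C_0<\infty$,*
$$
\limsup_{n\to\infty}\ r_n^{-1}\inf_{\widetilde f_n}\sup_{f\in\mathcal F(\beta,L)}\big\{R_n(\widetilde f_n,f)-C_0\,\rho_n(f,\ell_n)\big\}>0,
$$
*where the infimum is over all estimators. Under* (i) *this also holds for $\rho_n^*$.*

Thus the oracle (3) can be matched if and only if $A_n=o(\log n)$. On the line, the oracle (2) can be matched if and only if $A_n=o(\log n)$ and $\beta<1$. The only case left open is that of (2) with $d\ge2$, $\beta=2-1/d$ and $A_n=o(\log\log n)$.

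**Remark 1.** Informally, the oracle cannot be imitated when the window reveals in which of the $h_n^{-d}$ cells of side $h_n$ it lies, since the rule can then look up $f$. The fine shape of $f$ in a window distinguishes at most $e^{O(A_n)}$ cells. For $1\le\beta\le2$, its height distinguishes about $h_n^{-1}$ cells and its gradient about $h_n^{-d(\beta-1)}$. The product of the last two numbers reaches $h_n^{-d}$ at $\beta=2-1/d$. The contamination in (3) hides the height and the derivatives.

In the proofs $n$ is large, and all bounds are uniform in $f\in\mathcal F(\beta,L)$. The constants $C,c>0$ may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. A *dyadic* number is an integer power of two. We put
$$
m=\delta n/3,\qquad \Gamma=\exp\big((\log n)^{99/100}\big),\qquad \sigma=2^{-\lceil\sqrt{\log n}\,\rceil}.
$$
Both $\Gamma$ and $1/\sigma$ are $n^{o(1)}$ and exceed every power of $\log n$.

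Fix a $C^\infty$ kernel $K$, supported in $[-1,1]^d$, that reproduces polynomials of degree at most $k$. Write $K_b=b^{-d}K(\cdot/b)$. Three standard facts will be used.

**Fact 1.** *Let $\bar f_b=\nu^{-1}\sum_yK_b(\cdot-y)$, where $b\le1$, $\nu\le n$, and $y$ runs over a sample of size $\nu$ from $f\in\mathcal F(\beta,L)$ or over a Poisson process of intensity $\nu f$.*

(i) *If $f\le\tau$ on $x+[-b,b]^d$ and $\nu\tau b^d\ge1$, then for $s\ge1$, with $C_s$ independent of $\tau$,*
$$
\big(E|\bar f_b(x)-f(x)|^s\big)^{1/s}\le C_s\big(b^\beta+\sqrt{\tau/(\nu b^d)}\big).
$$

(ii) *If $\nu b^d\ge(\log n)^2$, then on an overwhelming event, for all $|\alpha|<\beta$,*
$$
\sup_{I^+}|\partial^\alpha(\bar f_b-f)|\le b^{-|\alpha|}\big(Cb^\beta+(\nu b^d)^{-1/2}\log n\big).
$$

The bias bounds come from Taylor's formula. The rest of (i) is Rosenthal's inequality (Facts 1 and 6 in Mason (2009)), and the rest of (ii) is Bernstein's inequality on a grid of polynomial size.

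The densities $q$ in (3) are uniformly bounded on $I^+$ and cause no bias on $I$. So (i) also holds at $x\in I$ for the contaminated densities. In particular,
$$
\rho_n(f,\ell_n)\le Cr_n,\qquad\rho_n^*(f,\ell_n)\le Cr_n. \tag{5}
$$

For a function $\theta\ge0$ on $W$, let $P_\theta$ be the law of the Poisson process on $W$ with intensity $n\theta$.

**Fact 2.** *For $\theta>0$, put $\chi=n\int_W(\theta'-\theta)^2/\theta$. Then*
$$
\int(dP_{\theta'}/dP_\theta)^2\,dP_\theta=e^{\chi},\qquad d_{TV}(P_\theta,P_{\theta'})^2\le\chi .
$$
*For a sample of size $n$ from a density $g$, the law of $\{X_i-x:|X_i-x|\le\ell\}$ is within total variation distance $\int_{x+W}g$ of $P_{g(x+\cdot)}$.*

The first two statements follow from the Poisson likelihood. The last is the bound of Barbour and Hall (1984), applied to the number of points in the window.

**Fact 3.** *Let $h_n\le\ell\le1$. On $W$, consider the functions $f(x+\cdot)$ minus their Taylor polynomials of degree $j_\beta$ at the origin, with $x\in I$ and $f\in\mathcal F(\beta,L)$. They can be covered by $\exp(C(\ell/h_n)^d)$ uniform balls of radius $r_n$. Each of them is within $C(\sigma\ell)^\beta$ of a polynomial of degree at most $1/\sigma$.*

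After rescaling, these are the entropy bound of Kolmogorov and Tikhomirov (1959) and Jackson's theorem (see Timan (1963)).

We also need an elementary inequality. If $u$ is the point of $[v-M/2,v+M/2]$ nearest to $u_0$, then for every real $y$,
$$
|u-y|^p\le(|u_0-y|\wedge M)^p+2^{p+1}|v-y|^{p+1}/M. \tag{6}
$$
Indeed, the first term suffices when $y$ lies in the interval. Otherwise $|u-y|\le2|v-y|$ and $2|v-y|>M$.

### 2.1. Selection with leading constant one

We first show that a vanishing fraction of the sample is enough to choose, with leading constant one, among exponentially many functions. Let $\mathcal S$ be the set of dyadic $s$ with $\Gamma/\sqrt n\le s\le(\log n)^{-2}$, and put $\eta_n=1/\log\log n$.

**Proposition 1.** *For $s\in\mathcal S$ let $\mathcal U_s$ be a nonempty finite set of measurable functions $I\to[0,n]$ with $\log|\mathcal U_s|\le ns^2/\Gamma$. From a Poisson process of intensity $mf$ one can select $\widehat u\in\bigcup_s\mathcal U_s$, without using $\beta$ or $L$, so that the following holds. For $f\in\mathcal F(\beta,L)$, on an overwhelming event,*
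$$
\|\widehat u-f\|_p\le(1+o(1))\Big(\min_{u\in\mathcal U_s}\|u-f\|_p+6\eta_ns\Big)\quad\text{for all } s\in\mathcal S,\ s\ge r_n. \tag{7}
$$
*This is uniform in the sets $\mathcal U_s$.*

**Proof.** Put $\omega=(\log n)^{1/(5d+10)}$. For $s\in\mathcal S$ define
$$
b=(ns^2)^{-1/d}/\omega,\qquad M=s(\log n)^3,\qquad D_s(u,g)=\big\||u-g|\wedge M\big\|_p,\qquad \mathcal V_s=\bigcup_{s'\le s}\mathcal U_{s'} .
$$
Notice that
$$
mb^d=\frac{\delta}{3s^2\omega^d}\ge(\log n)^3,\qquad \frac{(\omega/s)^2}{mb^d}=3(\log n)^{19/20}. \tag{8}
$$

**Step 1.** We construct a nearly unbiased estimator of $D_s(u,f)^p$. Let $\xi$ be a random variable with finite moments of all orders whose characteristic function vanishes off $[-1,1]$. Fourier inversion, applied to $v\mapsto E(M^p-|v+s\xi/\omega|^p)_+$, gives
$$
\phi(v):=E\big(|v+s\xi/\omega|\wedge M\big)^p=M^p+\int_{|t|\le\omega/s}\kappa(t)e^{itv}dt,\qquad|\kappa(t)|\le M^{p+1}.
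$$
With $y$ running over the Poisson process, set
$$
Z_t(x)=\prod_y\Big(1+\frac{it}{m}K_b(x-y)\Big),\qquad
\widehat\Phi_s(u)=M^p+\operatorname{Re}\int_I\int_{|t|\le\omega/s}\kappa(t)e^{-itu(x)}Z_t(x)\,dt\,dx .
$$
The product formula for Poisson processes gives $EZ_t(x)=\exp(itK_b*f(x))$. Hence $E\widehat\Phi_s(u)=\int_I\phi(K_b*f-u)$. If $s\ge r_n$, then $b^\beta\le s\omega^{-\beta}$, and Minkowski's inequality yields
$$
\big|(E\widehat\Phi_s(u))^{1/p}-D_s(u,f)\big|\le Cb^\beta+Cs/\omega=o(\eta_ns). \tag{9}
$$

**Step 2.** We show that this estimator concentrates. Cut $I$ into cells $Q$ by a grid of mesh $b$. Let $\Xi_Q(u)$ be the contribution of $x\in Q$ to $\widehat\Phi_s(u)-M^p$. It depends only on the points in a cube of side $3b$. Let $E_Q$ be the event that this cube contains at most $2\cdot3^dLmb^d$ points. By (8), $P(E_Q^c)\le\exp(-c(\log n)^3)$.

For $x\in Q$ and $|t|\le\omega/s$, the bound $|1+iz|\le e^{z^2/2}$ and (8) show that
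$$
|Z_t(x)|\le\exp\big(C(\log n)^{19/20}\big)\quad\text{on }E_Q .
$$
The same bound holds for $E|Z_t(x)|^2=\exp(t^2m^{-1}(K_b)^2*f(x))$. Therefore
$$
|\Xi_Q(u)|1_{E_Q}\le b^ds^pe^{C(\log n)^{19/20}},\qquad E|\Xi_Q(u)|1_{E_Q^c}\le b^ds^pe^{-c(\log n)^3}.
$$

The variables $\Xi_Q(u)1_{E_Q}$ split into $3^d$ families, each consisting of independent variables. By Hoeffding's inequality, their sum deviates from its mean by more than $(\eta_ns/4)^p$ with probability at most
$$
2\cdot3^d\exp\big(-b^{-d}e^{-C(\log n)^{19/20}}\big)\le\exp(-3ns^2/\Gamma).
$$
The intersection of the events $E_Q$ is overwhelming and does not depend on $u$. Since $ns^2/\Gamma\ge\Gamma$, we may take a union bound over $u\in\mathcal V_s$ and $s\in\mathcal S$.

Let $\mathcal C_s$ be the open set of those $g\in C(I)$ for which
$$
\sup_I|g-\bar f_b|<s(\log n)^2,\qquad\max_{u\in\mathcal V_s}\big|D_s(u,g)-(\widehat\Phi_s(u))_+^{1/p}\big|<\eta_ns .
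$$
The preceding bounds, (9) and Fact 1(ii) show that, on an overwhelming event, $f\in\mathcal C_s$ for all $s\ge r_n$.

**Step 3.** We now select. Take the least $s$ for which $\bigcap_{s'\ge s}\mathcal C_{s'}$ is nonempty. Let $\widehat g$ be the first member of a fixed dense sequence in $C(I)$ that lies in this intersection. (Put $\widehat g=0$ if there is no such $s$.) Let $(\widehat s,\widehat u)$ minimize $\|u-\widehat g\|_p+2\eta_ns$ over $s\in\mathcal S$ and $u\in\mathcal U_s$. On the event of Step 2, both $f$ and $\widehat g$ belong to $\mathcal C_s$ for all $s\ge r_n$.

Let $g,g'\in\mathcal C_s$, $u\in\mathcal V_s$ and $\vartheta=2/\log n$. As $|g-g'|\le\vartheta M$, we have pointwise
$$
(|u-g|^p-M^p)_+\le(|u-g'|^p-M^p)_++p\vartheta|u-g|^p .
$$
Integrating, and using $D_s(u,g)\le D_s(u,g')+2\eta_ns$ and convexity, we get
$$
(1-p\vartheta)\|u-g\|_p^p\le\|u-g'\|_p^p+D_s(u,g)^p-D_s(u,g')^p\le(\|u-g'\|_p+2\eta_ns)^p. \tag{10}
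$$
Put $a_n=(1-p\vartheta)^{-1/p}$. For $s\ge r_n$ and $u\in\mathcal U_s$, apply (10) at level $s\vee\widehat s$, then the definition of $\widehat u$, and then (10) at level $s$. This gives
$$
\|\widehat u-f\|_p\le a_n\big(\|\widehat u-\widehat g\|_p+2\eta_n\widehat s+2\eta_ns\big)\le a_n\big(\|u-\widehat g\|_p+4\eta_ns\big)\le a_n^2\big(\|u-f\|_p+6\eta_ns\big).\qquad\square
$$

### 2.2. Dictionary rules

Next we replace the class of all rules by a finite class that is small enough for Proposition 1.

For dyadic $\ell$, consider the polynomials of degree at most $1/\sigma$ with values in $[1/n,n]$ on $W$. Let $\mathcal P_\ell$ be a maximal $1/n$-separated set of them in the uniform norm on $W$. Comparison of volumes gives
$$
\log|\mathcal P_\ell|\le\exp\big(C\sqrt{\log n}\big). \tag{11}
$$
Write $p_\theta=dP_\theta/dP_1$. A *dictionary rule of size $N$* is specified by dyadic numbers $\ell,M,e\in[1/n,1]$ and by $\theta_1,\dots,\theta_N\in\mathcal P_\ell$. Its value $S(Y)$ at a configuration $Y$ is the least minimizer, over $z\in e\mathbb Z\cap[0,n]$, of
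$$
F_N(Y,z)=\frac1N\sum_{i=1}^Np_{\theta_i}(Y)\big(|z-\theta_i(0)|\wedge M\big)^p .
$$

Fix $\tau>0$ and $B\ge1$, on which the constants in this subsection may depend. Let $\ell\ge h_n$ be dyadic with $A=(\ell/h_n)^d=o(\log n)$, and let $M\in[Br_n,2Br_n)$ be dyadic. Define the truncated risk
$$
\Lambda(T,\theta)=\int\big(|T-\theta(0)|\wedge M\big)^pdP_\theta .
$$
If $\theta\ge\tau/2$ and $\sup_W|\theta-\theta'|\le2r_n/\log n$, Fact 2 gives $d_{TV}(P_\theta,P_{\theta'})^2\le CA/(\log n)^2$. For such pairs, therefore,
$$
\sup_T|\Lambda(T,\theta)-\Lambda(T,\theta')|=o(r_n^p). \tag{12}
$$

**Lemma 1.** *Fix $D<d$. Let $G\subset I$, and let $\theta_x$, $x\in G$, be a measurable family of functions $W\to[\tau,L+1]$. Assume that each $\theta_x$ differs from $f(x+\cdot)$ or from $(1-\delta)f(x+\cdot)$ by a polynomial of degree at most $k$. Assume also that the family is covered by at most $h_n^{-D}$ uniform balls of radius $4r_n$. Then some dictionary rule $S$, with the above $\ell$ and $M$ and with size $N=\lfloor h_n^{-d}\Gamma^{-2}\rfloor$, satisfies*
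$$
\int_G\Lambda(S,\theta_x)\,dx\le\inf_T\int_G\Lambda(T,\theta_x)\,dx+o(r_n^p),
$$
*uniformly over such families.*

**Proof.** By Fact 3, each $\theta_x$ is within $r_n/\log n$ of $\mathcal P_\ell$. By (12), we may replace it by the nearest member of $\mathcal P_\ell$. Take $e$ within a factor two of $r_n/\log n$. Restricting $T$ to values in $e\mathbb Z\cap[0,n]$ then costs $o(r_n^p)$.

We may assume that $G$ has positive measure. Let $\theta,\theta_1,\dots,\theta_N$ be i.i.d. with the law of $\theta_x$ for $x$ uniform on $G$, and put $F=EF_N$. The Bayes risk of $T$ is $\int F(Y,T(Y))\,dP_1(Y)$. Hence the Bayes risk of $S$ exceeds the minimum by at most
$$
2\int\max_z|F_N(Y,z)-F(Y,z)|\,dP_1(Y). \tag{13}
$$

Partition the range of $\theta$ into at most $h_n^{-D}$ classes of diameter at most $10r_n$, and split $F_N$ and $F$ accordingly. Let $\mathcal K$ be a class and fix $\theta_{\mathcal K}\in\mathcal K$. On $\mathcal K$, the function $\theta\mapsto|z-\theta(0)|\wedge M$ equals the constant $M$, except for $O(\log n)$ values of $z$. Bounding the maximum by a sum, we see that the expected contribution of $\mathcal K$ to (13) is at most
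$$
\frac{CM^p\log n}{\sqrt N}\int\big(E1_{\{\theta\in\mathcal K\}}p_\theta^2\big)^{1/2}dP_1
\le\frac{CM^p\log n}{\sqrt N}\Big(E1_{\{\theta\in\mathcal K\}}\int\frac{p_\theta^2}{p_{\theta_{\mathcal K}}}dP_1\Big)^{1/2}.
$$
By Fact 2 the inner integral is at most $e^{CA}$. Also $\sum_{\mathcal K}P(\theta\in\mathcal K)^{1/2}\le h_n^{-D/2}$. So the expectation of (13) is at most
$$
CM^p\log n\,\big(e^{CA}h_n^{-D}/N\big)^{1/2}=r_n^p\,h_n^{(d-D)/2}n^{o(1)}=o(r_n^p),
$$
and some realization of $\theta_1,\dots,\theta_N$ will do. $\square$

### 2.3. Proof of Theorem 1

Let $\Pi_1,\Pi_2,\Pi_3$ be independent Poisson processes with intensities $(1-\delta)nf$, $mf$ and $mf$. Their total size has mean $(1-\delta/3)n$, so on an overwhelming event they can be drawn from the sample. Off that event we estimate $f$ by zero.

Let $J$ be the number of multi-indices with $|\alpha|\le k$. We use two further independent sources of randomness. One is a vector $\zeta=(\zeta_\alpha)$, uniform on $[0,1)^J$. The other is a unit rate Poisson process $\Pi_0$ on $\mathbb R^d\times[0,\infty)$.

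The windows $f(x+\cdot)$ are in general too numerous for Lemma 1. We shall add artificial points to each window so as to round its polynomial part to a coarse lattice. These points also replace the observations set aside in $\Pi_2$ and $\Pi_3$.

**Step 1. The candidates.** A candidate is specified by a dictionary rule $S$, an integer $0\le j\le k$, dyadic numbers $h,h',h'',\tau\in[1/n,1]$, and a type, (a) or (b). Let $\widetilde f$ be the kernel estimator with bandwidth $h'$ computed from $\Pi_2$. Put
$$
\pi_x(y)=\sum_{|\alpha|\le j}\partial^\alpha\widetilde f(x)\,y^\alpha/\alpha! .
$$

Each type prescribes a function $w_x\ge0$ on $W$. Let $Y_x$ consist of the points of $\Pi_1-x$ in $W$, together with those $y\in W$ for which $(y,t)\in\Pi_0$ for some $t\le nw_x(y)$. Given $(\Pi_2,\zeta)$,
$$
Y_x\ \text{has law}\ P_{(1-\delta)f(x+\cdot)+w_x}. \tag{14}
$$

*Type* (a). For $a\in[0,1)^J$ let
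$$
q_a(y)=c_0+c_1\sum_{|\alpha|\le k}a_\alpha y^\alpha,\qquad c_0=3^{-d}/2,\quad c_1=c_0/(2^kJ).
$$
On $I^+$ we have $0\le q_a\le3^{-d}$, so $q_a$ extends to a density allowed in (3). Let $a(x)$ be the value of $a$ for which the coefficient vector of the polynomial $(1-\delta)\pi_x+\delta q_a(x+\cdot)$ lies in $c_1\delta(\zeta+\mathbb Z^J)$.

The coefficient of $y^\alpha$ in $q_a(x+y)$ is $c_1a_\alpha$ plus a function of the coordinates of $a$ of higher degree. Solving modulo one, from the top degree down, we see that $a(x)$ exists and is unique. We also see that $a(x)$ is uniform on $[0,1)^J$ given $\Pi_2$. Put
$$
w_x=\delta q_{a(x)}(x+\cdot),\qquad u_0(x)=\frac{S(Y_x)-w_x(0)}{1-\delta}.
$$

*Type* (b). Tile $I$ by cubes $Q$ of side $\sigma h$, with centers $x_Q$. Let $\Delta_Q$ be the least dyadic number that is at least $\sigma^2h|\nabla\pi_{x_Q}(0)|+1/n$. For $x\in Q$ define $t_x\in[0,\Delta_Q)$ by
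$$
\widetilde f(x)+t_x\in\Delta_Q(\zeta_0+\mathbb Z).
$$
Given $\Pi_2$, the variable $t_x$ is uniform on $[0,\Delta_Q)$. Put
$$
w_x=\delta\widetilde f_+(x+\cdot)+t_x,\qquad u_0(x)=S(Y_x)-t_x .
$$

For both types, let $G=\{x\in I:\widetilde f(x)>3\tau\}$, and compute the kernel estimators $\bar f_h$ and $\bar f_{h''}$ from $\Pi_1$. For $x\in G$, let $u(x)$ be the point of $[\bar f_h(x)-M/2,\bar f_h(x)+M/2]$ nearest to $u_0(x)$. For $x\notin G$, let $u(x)=\bar f_{h''}(x)$. Finally project $u(x)$ onto $[0,n]$.

Let $\mathcal U_s$ consist of all candidates $u$ whose dictionary has size at most $ns^2\Gamma^{-2}$. By (11), $\log|\mathcal U_s|\le ns^2/\Gamma$. Select $\widehat u$ by Proposition 1, using $\Pi_3$. Let $\widehat f_n$ be the conditional expectation of the resulting estimate given $X_1,\dots,X_n$. By Jensen's inequality this does not increase the risk.

Let $s\in\mathcal S\cap[r_n,2r_n)$, and let $\rho$ stand for $\rho_n^*(f,\ell_n)$ in part (a) and for $\rho_n(f,\ell_n)$ in part (b). All losses are at most $(n+L)^p$, so the complements of overwhelming events can be ignored. In view of (5) and (7), it suffices to prove that
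$$
E\min_{u\in\mathcal U_s}\|u-f\|_p^p\le\rho^p+o(r_n^p). \tag{15}
$$

**Step 2. Reduction to truncated loss.** Fix a dyadic $\tau\le1$ and $B\ge1$. Let $\ell$ be the least dyadic number with $\ell\ge\ell_n$. Passing from $\ell_n$ to $\ell$ can only lower $\rho$. Take $M$ and $A$ as in Section 2.2, and take $j=j_\beta$. Let $h,h',h''$ be the largest dyadic numbers not exceeding
$$
h_n,\qquad m^{-1/(2\beta+d)},\qquad(\tau/n)^{1/(2\beta+d)},
$$
respectively. Because the minimum in (15) is inside the expectation, $S$ may be chosen as a function of $f$, $\Pi_2$ and $\zeta$. The size $N$ in Lemma 1 is permitted, since $ns^2\ge h_n^{-d}$.

By Fact 1(ii), the event
$$
\Omega=\Big\{\sup_{I^+}|\partial^\alpha(\widetilde f-f)|\le r_nh_n^{-|\alpha|}(\log n)^2\ \text{ for all }|\alpha|\le j\Big\}
$$
is overwhelming. On $\Omega$ the coefficients of $\pi_x$ are bounded. Moreover $f\ge2\tau$ within distance $2\ell$ of $G$, and $f\le4\tau$ within distance $2\ell$ of $I\setminus G$. By Fact 1(i) and (6),
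$$
E1_\Omega\|u-f\|_p^p\le E1_\Omega\int_G(|u_0-f|\wedge M)^p+C\big(B^{-1}+\tau^{p\beta/(2\beta+d)}\big)r_n^p,
$$
where $C$ does not depend on $B$ or $\tau$. So (15) will follow, on letting $B\to\infty$ and $\tau\to0$, if for fixed $B$ and $\tau$ we can achieve
$$
E1_\Omega\int_G(|u_0-f|\wedge M)^p\le\rho^p+o(r_n^p). \tag{16}
$$

In both parts we shall use that, on $\Omega$,
$$
\{f(x+\cdot)-\pi_x:\ x\in I\}\ \text{is covered on $W$ by $n^{o(1)}$ uniform balls of radius } 2r_n. \tag{17}
$$
Indeed, by Fact 3 the Taylor remainders of $f$ need $e^{CA}$ balls of radius $r_n$. The difference between the Taylor polynomial of $f$ and $\pi_x$ has coefficients of size at most $r_nh_n^{-|\alpha|}(\log n)^2$. Rounding these with mesh $r_n\ell^{-|\alpha|}/J$ leaves at most $(\log n)^C$ possibilities.

**Step 3. Proof of part (a).** Use type (a), and put $\theta_x=(1-\delta)f(x+\cdot)+w_x$. Then
$$
\theta_x=\big[(1-\delta)\pi_x+w_x\big]+(1-\delta)\big(f(x+\cdot)-\pi_x\big).
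$$
By construction, on $\Omega$ the polynomial in brackets takes at most $(C/\delta)^J$ values as $x$ varies. By (17), Lemma 1 applies with $D=d/2$. Let $S$ be the rule that it provides.

Since $u_0(x)-f(x)=(S(Y_x)-\theta_x(0))/(1-\delta)$, it follows from (14) that, for every rule $T$, the left side of (16) is at most
$$
E\int_I\Lambda(T,\theta_x)\,dx+o(r_n^p).
$$
Put $g_a=(1-\delta)f+\delta q_a$. Then $\theta_x=g_{a(x)}(x+\cdot)$, and $a(x)$ is uniform. By Fact 2,
$$
E\int_I\Lambda(T,\theta_x)\,dx=\int_{[0,1)^J}\int_I\Lambda\big(T,g_a(x+\cdot)\big)\,dx\,da\le\sup_aR_n(f_T,g_a)^p+CM^p\ell^d .
$$
Taking the infimum over $T$ gives (16).

**Step 4. Proof of part (b).** Now $\beta<2-1/d$. Use type (b), and put $\theta_x=f(x+\cdot)+t_x$, so that $u_0(x)-f(x)=S(Y_x)-\theta_x(0)$. There are three things to check.

*The artificial points are harmless.* The function indexing the law in (14) differs from $\theta_x$ by $\delta(\widetilde f_+-f)(x+\cdot)$. On $\Omega$ and for $x\in G$, the squared total variation distance between the two laws is at most
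$$
n\delta^2\tau^{-1}\int_{x+W}(\widetilde f-f)^2 .
$$
Since $\beta<2-1/d\le d$, Fact 1(i) gives $E(\widetilde f-f)^2\le Cr_n^2\delta^{-2/3}$ pointwise. Thus the last display has expectation at most $CA\delta^{4/3}=CA/\log n\to0$. Whatever $S$ is, the left side of (16) therefore equals
$$
E1_\Omega\int_G\Lambda(S,\theta_x)\,dx+o(r_n^p). \tag{18}
$$

*Lemma 1 applies on $\Omega$.* By (17), it is enough to cover the functions $\pi_x+t_x$ by balls of radius $2r_n$. If $\beta\le1$, they are bounded constants, and $Ch_n^{-\beta}$ balls suffice. Here $\beta<d$.

If $\beta>1$, they are affine. The numbers $\Delta_Q$ take $O(\log n)$ values. Fix one such value $\Delta$, and put $\Delta'=\Delta\vee r_n\le Ch_n$. On the corresponding cubes, the constant terms lie in a bounded part of $\Delta(\zeta_0+\mathbb Z)$, so they need $C/\Delta'$ intervals of length $r_n$. The slopes satisfy
$$
|\nabla\widetilde f(x)|\le\frac{\Delta}{\sigma^2h}+\frac{3r_n(\log n)^2}{h_n}\le n^{o(1)}\frac{\Delta'}{h_n},
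$$
so they need $n^{o(1)}(\Delta'/r_n)^d$ cubes of side $r_n/(d\ell)$. The total number of balls is at most
$$
n^{o(1)}h_n^{d-1}r_n^{-d}=n^{o(1)}h_n^{-1-d(\beta-1)},
$$
and $1+d(\beta-1)<d$.

In either case, Lemma 1 allows us to replace $S$ in (18) by an arbitrary rule $T$, at a cost of $o(r_n^p)$.

*The rounding does not hurt $T$.* We work on $\Omega$. Let $Q$ meet $G$. Put $v=\nabla f(x_Q)$ if $\beta>1$, and $v=0$ otherwise. For $x\in Q$ and $y\in W$, the quantity
$$
|f(x+y)-f(x_Q+y)-v\cdot(x-x_Q)|
$$
is at most $C(\sigma h)^\beta$ if $\beta\le1$, and at most $C\sigma h\ell^{\beta-1}$ if $\beta>1$. In both cases it is at most $r_n/\log n$. Also $\Delta_Q\le2\sigma^2h|v|+r_n/\log n$.

Let $X$ be uniform on $Q$. Fix $0\le t<\Delta_Q$, and put $t'=t\wedge2\sigma^2h|v|$ and $\lambda(z)=\Lambda(T,f(x_Q+\cdot)+z)$. By (12),
$$
E\Lambda\big(T,f(X+\cdot)+t\big)=E\lambda\big(v\cdot(X-x_Q)+t'\big)+o(r_n^p). \tag{19}
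$$
If $v\ne0$, then $v\cdot(X-x_Q)$ has an independent summand that is uniform on an interval of length $\sigma h|v|$. Shifting by $t'$ thus changes its law by at most $2\sigma$ in total variation. If $v=0$, then $t'=0$. So the left side of (19) is within $o(r_n^p)$ of its value at $t=0$.

Now average over $\zeta$, sum over $Q$ and apply Fact 2. This gives
$$
E1_\Omega\int_G\Lambda(T,\theta_x)\,dx\le\int_I\Lambda\big(T,f(x+\cdot)\big)dx+o(r_n^p)\le R_n(f_T,f)^p+o(r_n^p),
$$
uniformly in $T$. This proves (16), and with it Theorem 1. $\square$

### 2.4. Proof of Theorem 2

We shall construct families on which every estimator has large maximal risk while the oracle risk is small. For a fixed $0<\tau\le1$, we now write
$$
h=(\tau/n)^{1/(2\beta+d)},\qquad r=h^\beta,\qquad A=(\ell/h)^d=nr^2\ell^d/\tau .
$$
In this subsection the constants $C,c$ do not depend on $\tau$. Put
$$
V=[-\ell/2,\ell/2]^d,\qquad I'=[-1/2,3/2]^d,\qquad\|\phi\|_V^2=\ell^{-d}\int_V\phi^2 .
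$$

**Lemma 2.** *For each $\varepsilon>0$ there are $\eta\in(0,1/2)$ and $A_0\ge1$, independent of $\tau$, such that the following holds for $A\ge A_0$ and large $n$. Let $\mathcal E$ be a set of densities, each bounded by $3\tau$ on $I^+$, and each a member of $\mathcal F(\beta,L)$ or a contamination of one as in* (3). *Let $\Theta$ be a finite set of functions $V\to[0,3\tau]$ such that, for every $g\in\mathcal E$,*
$$
\min_{\phi\in\Theta}\|\phi-g(v+\cdot)\|_V\le\eta r\quad\text{for all }v\in I', \tag{20}
$$
$$
\int_{I'}\sum_{\phi\in\Theta}\exp\big(-\|\phi-g(v+\cdot)\|_V^2/r^2\big)\,dv\le\exp(\eta^3A). \tag{21}
$$
*Then there is one rule $T$ of range $\ell$ with $R_n(f_T,g)\le\varepsilon r$ for all $g\in\mathcal E$.*

**Proof.** Extend the functions in $\Theta$ by zero. Let $\widehat\phi_v$ be the first minimizer over $\Theta$ of
$$
\int\phi^2-\frac2n\sum_{i=1}^n\phi(X_i-v).
$$
Fix $g$ and $v$, and let $\phi_0$ attain the minimum in (20). Suppose that $\|\phi-g(v+\cdot)\|_V=tr$ with $t>5\eta$, and put $\psi=\phi-\phi_0$. Then $\|\psi\|_V\ge4tr/5>4\eta r$. So $\widehat\phi_v=\phi$ implies
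$$
\frac2n\sum_{i=1}^n\big(\psi(X_i-v)-E\psi(X_i-v)\big)\ge\int\psi^2+2\int\psi\,\big(\phi_0-g(v+\cdot)\big)\ge\frac12\int\psi^2 .
$$
Here $|\psi|\le3\tau$, and the variance of each summand is at most $3\tau\int\psi^2$. By Bernstein's inequality, this event has probability at most $\exp(-c'At^2)$, with $c'>0$ absolute. For $c'A\ge2$ this is at most $\exp(-t^2-c'\eta^2A)$. If $\eta\le c'/2$ and $A_0$ is large, (21) therefore gives
$$
\int_{I'}P\big(\|\widehat\phi_v-g(v+\cdot)\|_V>5\eta r\big)\,dv\le\eta. \tag{22}
$$

Let $M=Br$. For $z\in V$, let $u_z(x)$ be the point of $[\bar f_h(x)-M/2,\bar f_h(x)+M/2]$ nearest to $\widehat\phi_{x-z}(z)$. Then $f_T(x)=\ell^{-d}\int_Vu_z(x)\,dz$ is a local estimator of range $\ell$. Apply Jensen's inequality, (6) and Fact 1(i), substitute $v=x-z$, and use (22). The result is
$$
R_n(f_T,g)^p\le M^{p-1}(5\cdot2^d\eta r+\eta M)+Cr^p/B .
$$
It remains to choose $B$ large and then $\eta$ small. $\square$

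We now build the families. Let $F$ be a function on $[-2,3]^d$ with $|F|\le1/2$ and with $\beta$-Hölder norm at most $C$. For small $\tau$ there is an $f_0\in\mathcal F(\beta,L/2)$ that equals $\tau(1+F)$ on $I^+$. To obtain it, cut this function off smoothly and put the remaining mass in a distant, widely spread bump.

Take a nonzero $\Psi\in C_c^\infty((0,1)^d)$ with integral zero. Let $\mathcal H$ consist of the functions
$$
f=f_0+\psi,\qquad\psi(x)=cr\sum_z\epsilon_z\Psi(x/h-z),\qquad\epsilon_z=\pm1,
$$
where $z\in\mathbb Z^d$ indexes the cells of side $h$ contained in $I$. For small $c$ and large $n$ we have $\mathcal H\subset\mathcal F(\beta,L)$, and $\tau/4\le f\le2\tau$ on $I^+$.

Changing one sign produces a $\chi^2$ divergence of at most $Cr^2h^d/\tau=C/n$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) and $\|\cdot\|_p\ge\|\cdot\|_1$ give
$$
\inf_{\widetilde f_n}\max_{f\in\mathcal H}R_n(\widetilde f_n,f)\ge c_*r, \tag{23}
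$$
with $c_*>0$ independent of $\tau$ and $F$.

Take $\varepsilon=c_*/(2C_0)$ in Lemma 2. This fixes $\eta$ and $A_0$. Since $r=\tau^{\beta/(2\beta+d)}r_n$, it suffices to find $\tau$ such that, along a subsequence and for a suitable $F$, the oracle risk is at most $\varepsilon r$ throughout $\mathcal H$.

The oracle risks are nonincreasing in the range, so we may assume that $A_n\le\log n$. With $\ell=\ell_n$ we have
$$
A=A_n\tau^{-d/(2\beta+d)}, \tag{24}
$$
and in particular $A\ge A_0$ for small $\tau$.

**Case 1. Condition (i).** Take $F=0$, and pass to a subsequence on which $A_n\ge c\log n$. For $f\in\mathcal H$, let $\mathcal E$ consist of $f$ and its contaminations.

The windows $g(v+\cdot)$ depend, with Lipschitz constant at most $n$, on $v$ and on the $J$ bounded coefficients of $q$. Hence at most $n^{3(d+J)}$ of these windows form a set $\Theta$ satisfying (20). By (24), condition (21) holds once $\tau$ is small. Lemma 2 then bounds both $\rho_n$ and $\rho_n^*$ by $\varepsilon r$.

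**Case 2. Condition (ii) or (iii).** Now $\beta\ge1$. Put $\gamma=\min(\beta-1,1)$. For $u\ge1$, call two points $v,v'\in I'$ *$u$-alike* if
$$
|F(v)-F(v')|\le uh\quad\text{and}\quad|\nabla F(v)-\nabla F(v')|\le uh^\gamma .
$$
We shall choose $F$, possibly at random, so that for $|v-v'|\ge h$,
$$
P(v,v'\text{ are $u$-alike})\le Cu^{d+1}\big(h/|v-v'|\big)^{\nu}. \tag{25}
$$

If $\beta\ge2$, take $F(x)=c\sum x_i^2$. If $d=\beta=1$, take $F(x)=cx$. In both cases (25) holds with $\nu=d+1$.

If $1<\beta<2$, let $\chi\in C_c^\infty((-1,1)^d)$ equal one near $[-1/2,1/2]^d$. Let $\xi$ and $\xi_{jz}$ be independent and uniform on $[-1,1]^d$, and take
$$
F(x)=c\,\xi\cdot x+c\sum_{j\ge0}2^{-j\beta}\sum_{z\in\mathbb Z^d}\chi(2^jx-z)\,\xi_{jz}\cdot(2^jx-z).
$$
The derivatives of order $i\le2$ of the $j$th layer are $O(2^{j(i-\beta)})$. So every realization has Hölder norm at most $C$, and $|F|\le1/2$ if $c$ is small.

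Given $v\ne v'$, choose $j$ with $2^{-j}\le|v-v'|/3<2^{1-j}$, and let $z$ be a lattice point nearest to $2^jv'$. The vector $\xi_{jz}$ contributes $c2^{-j\gamma}\xi_{jz}$ to $\nabla F(v')$ and nothing to $\nabla F(v)$. So the condition on the gradients, which does not involve $\xi$, has probability at most $Cu^d(h/|v-v'|)^{d\gamma}$. Given all the $\xi_{jz}$, the condition on the heights has probability at most $Cuh/|v-v'|$. This proves (25) with $\nu=1+d(\beta-1)$.

Thus $\nu>d$ under (ii), and $\nu\ge d$ under (iii).

For $f\in\mathcal H$, take $\mathcal E=\{f\}$ and write
$$
f(v+y)=f_0(v)+\nabla f_0(v)\cdot y+e_v(y).
$$
The function $e_v$ is the sum of $\psi(v+\cdot)$ and a Taylor remainder of $f_0$. For the two nonrandom choices of $F$, this remainder does not depend on $v$. For the random choice, it changes by at most $C|y|(|y|\wedge|v-v'|)^\gamma$ when $v$ is replaced by $v'$. Also $|\psi|\le Cr$ and $|\nabla\psi|\le Cr/h$. Hence, with $\mu=(\eta/A)^{C_1}$ and $C_1$ a large constant,
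$$
\sup_V|e_v-e_{v'}|\le CA^2r\ \text{ always},\qquad\sup_V|e_v-e_{v'}|\le\eta r/2\ \text{ if }|v-v'|\le\mu h. \tag{26}
$$

Let $\Theta$ consist of the functions $y\mapsto f(v'+y)+a_0+a\cdot y$. Here $v'$ runs over a grid of mesh $\mu h$ in $I'$, and
$$
a_0\in\frac{\eta r}4\mathbb Z,\quad|a_0|\le h,\qquad a\in\frac{\eta r}{4d\ell}\mathbb Z^d,\quad|a|\le h^\gamma .
$$
For large $n$ these functions take values in $[0,3\tau]$. To verify (20), take $v'$ nearest to $v$, round $f_0(v)-f_0(v')$ and $\nabla f_0(v)-\nabla f_0(v')$ toward zero to obtain $a_0$ and $a$, and use (26).

We turn to (21). Suppose that $\phi\in\Theta$ and $\|\phi-f(v+\cdot)\|_V\le tr$, where $t\ge1$. By (26), the affine function
$$
f_0(v')-f_0(v)+a_0+\big(\nabla f_0(v')-\nabla f_0(v)+a\big)\cdot y
$$
has norm at most $CtA^2r$. Since $r\le h$ and $r/\ell\le h^\gamma$, the points $v$ and $v'$ are $(CtA^2/\tau)$-alike. For each $v'$ there are at most $(Ct/\eta)^{d+1}$ such $\phi$.

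Let $N(v,u)$ be the number of grid points that are $u$-alike with $v$. The left side of (21) is then at most
$$
\sum_{t=1}^\infty e^{-(t-1)^2}(Ct/\eta)^{d+1}\int_{I'}N(v,CtA^2/\tau)\,dv, \tag{27}
$$
a quantity that does not depend on the signs $\epsilon_z$. By (25),
$$
EN(v,u)\le C\mu^{-d}u^{d+1}\sum_{1\le i\le3/h}i^{d-1-\nu}\le C\mu^{-d}u^{d+1}\lambda_n,
$$
where $\lambda_n=1$ if $\nu>d$, and $\lambda_n=\log n$ if $\nu=d$. By (24), $1/\tau\le A^C$. So for some realization of $F$, the sum (27) is at most $C(A/\eta)^C\lambda_n$.

Under (ii) this is below $\exp(\eta^3A)$ once $\tau$ is small. Under (iii) the same is true along a subsequence on which $A_n\ge c\log\log n$. Lemma 2 gives $\rho_n(f,\ell_n)\le\varepsilon r$ for all $f\in\mathcal H$. Together with (23), this proves Theorem 2. $\square$

## 3. Connections to known oracle inequalities

### 3.1. Connection to results on kernel estimators

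Stone (1984) showed that cross-validation matches the best bandwidth with constant one, for bounded densities and $L_2$ loss. Rigollet and Tsybakov (2007) obtained sharp $L_2$ inequalities by aggregation. In $L_1$, Hall and Wand (1988) reached the best bandwidth for sufficiently smooth densities, and Devroye and Lugosi (1996) came within a factor three of it for all densities. The $L_p$ inequalities of Goldenshluger and Lepski (2011) have leading constant $1+3\int|K|$. In all of these results the competitors are linear estimators.

Theorem 1 uses a Hölder condition and has an additive remainder. In return it has constant one for every $1\le p<\infty$, and it admits arbitrary nonlinear local competitors. The next result shows that, for densities bounded below, the contamination in (3) costs nothing when the competitor is a kernel estimator. Write $f_{n,H}=n^{-1}\sum_iH(\cdot-X_i)$.

**Corollary 1.** *Assume the conditions of Theorem 1 and fix $\tau>0$. Uniformly over those $f\in\mathcal F(\beta,L)$ with $f\ge\tau$ on $I^+$,*
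$$
R_n(\widehat f_n,f)\le\inf_HR_n(f_{n,H},f)+o(r_n),
$$
*where $H$ runs over all bounded functions that are supported in $[-\ell_n,\ell_n]^d$ and reproduce polynomials of degree at most $k$.*

**Proof.** Generate the contaminated sample by replacing $X_i$ with $X_i'\sim q$ when an independent Bernoulli($\delta$) variable $\epsilon_i$ equals one. Fix $x\in I$, and put
$$
\xi_i=H(x-X_i)-H*f(x),\qquad\xi_i'=H(x-X_i')-H*f(x).
$$
The error at $x$ changes by $n^{-1}\sum\epsilon_i(\xi_i'-\xi_i)-\delta(q-f)(x)$. This change has mean $\delta(f-H*f)(x)$. By symmetrization and Khinchin's inequality, its $p$th absolute central moment is at most
$$
Cn^{-p}\Big\{E\Big(\sum\epsilon_i\xi_i^2\Big)^{p/2}+E\Big(\sum\epsilon_i\xi_i'^2\Big)^{p/2}\Big\}. \tag{28}
$$

We have $q\le Cf$ on the window, and the window has probability at most $1/2$ under $f$. So the law of $\xi_i'$ is at most $C$ times that of $\xi_i$. Give the indices $i$ independent uniform labels in $\{1,\dots,N\}$, where $N=\lfloor1/(C\delta)\rfloor$. Let $Z_j$ be the sum of the $\xi_i^2$ with label $j$. Both sums in (28) are stochastically smaller than $Z_1$. Moreover,
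$$
N^{\min(1,p/2)}EZ_1^{p/2}\le E\Big(\sum_jZ_j\Big)^{p/2}\le CE\Big|\sum_i\xi_i\Big|^p .
$$
The first inequality follows from superadditivity if $p\ge2$ and from concavity if $p<2$. The second is that of Marcinkiewicz and Zygmund.

The bias and the centered error of $f_{n,H}$ each have norm at most $2R_n(f_{n,H},f)$. Hence
$$
\rho_n^*(f,\ell_n)\le\big(1+C\delta^{1/\max(p,2)}\big)\inf_HR_n(f_{n,H},f).
$$
The infimum is $O(r_n)$, so Theorem 1(a) completes the proof. $\square$

**Remark 2.** The gain over all kernel estimators can be unbounded. Let $d=1$, $p=2$, $\beta<1$, and let $L$ be large. Let $f_0\le2$ be a smooth density supported in $I$ and positive on $[1/4,3/4]$. Put
$$
f^{(n)}=f_0+\psi,\qquad\psi(x)=r_n\sum_{0\le z<\lfloor1/(2h_n)\rfloor}\epsilon_z\Psi\Big(\frac{x-1/4}{h_n}-z\Big),
$$
where $(\epsilon_z)$ is the Rudin–Shapiro sequence. This sequence has $O(N)$ distinct blocks of length $N$, and $\sup_t|\sum_{z<N}\epsilon_ze^{izt}|\le C\sqrt N$ (see Allouche and Shallit (2003)).

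Take $A_n\to\infty$ with $A_n=o(\log n)$. Each window of $f^{(n)}$ is within $\eta r_n$ of a multiple of $\eta r_n/3$ plus one of $CA_n/\eta$ patterns. For the resulting $\Theta$, the left side of (21) is at most $CA_n/\eta^2$. Lemma 2 with $\tau=1$ and Theorem 1(b) give
$$
R_n(\widehat f_n,f^{(n)})=o(r_n).
$$
When $\widehat f_n$ is extended by zero, this is also its risk in $L_2(\mathbb R)$.

Now let $\varphi$ be the characteristic function of $f^{(n)}$. For every $H\in L_2(\mathbb R)$, Plancherel's formula gives
$$
E\int_{\mathbb R}(f_{n,H}-f^{(n)})^2\ge\frac1{4\pi}\int\min\Big(|\varphi|^2,\frac{1-|\varphi|^2}n\Big).
$$
The Fourier transform of $\psi$ is bounded by $C/\sqrt n$, that of $f_0$ decays rapidly, and $\int\psi^2\ge cr_n^2$. So on $\{|t|\ge h_n^{-1/2}\}$ we have $|\varphi|^2\le C/n$, and the integral of $|\varphi|^2$ over this set is at least $cr_n^2$. Thus every kernel estimator, with any kernel and any bandwidth, has $L_2(\mathbb R)$ risk at least $cr_n$ at $f^{(n)}$.

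Devroye and Lugosi (2000) proved that an oracle who may choose the bandwidth as a function of $x$ cannot be imitated. Our oracle is not told $x$. Theorem 2 identifies when it can nevertheless recover enough about $x$ from the data.

### 3.2. Connection to compound decision theory

The idea of competing with the best rule that is applied identically at every site goes back to Robbins (1951). Gilliland and Hannan (1969) allowed such rules to use neighboring observations. Its closest modern form is the universal denoiser of Weissman, Ordentlich, Seroussi, Verdú and Weinberger (2005), which competes with sliding windows of logarithmic length on a finite alphabet. Sivaramakrishnan and Weissman (2008) treated bounded real signals.

In those papers the channel is fixed. Here the signal ranges over polynomially many noise units, which is what produces the threshold $2-1/d$ and makes the rounding in Section 2.3 necessary.

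In function estimation, Zhang (2005) matched the best separable wavelet rule in Gaussian noise under quadratic loss. Juditsky and Nemirovski (2009) imitated unknown linear filters up to logarithmic factors. Valiant and Valiant (2016) obtained an instance optimal estimator of discrete distributions. We know of no earlier density estimator that competes, with constant one, with arbitrary nonlinear rules on windows of at least the optimal bandwidth.

Several of our tools come from elsewhere.

- Step 1 of Proposition 1 adapts the method of Lepski, Nemirovski and Spokoiny (1999), who estimated $L_p$ norms through trigonometric approximation and unbiased estimation. For the corresponding logarithmic gain in discrete problems, see Hao and Orlitsky (2019). Some regularity is needed there, since for arbitrary densities selection in $L_1$ costs a factor three (Bousquet, Kane and Moran (2019)).
- Step 3 of that proof is a form of the method of Lepski (1990).
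- Lemma 1 is a soft covering argument in the manner of Wyner (1975) and Han and Verdú (1993).
- Filling out a sample with points drawn from a pilot estimate is the simplest case of the sample amplification of Axelrod, Garg, Sharan and Valiant (2020).
- The random lattice offset $\zeta$ is the dither of quantization theory.
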